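# Compact weighted data sketches with constant worst-case update time for arbitrary set expressions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lemiesz (PVLDB 2023) showed how to estimate the weight of any set expression from sketches of weighted streams. His sketch has $m$ real-valued registers, and an update makes about $m$ comparisons when the weights grow quickly or one element keeps repeating.

We give a mergeable sketch for the same task whose update takes $O(1)$ worst-case time on a word RAM, for every stream. We keep the assumption of ideal hashing, and take weights to be floating-point numbers that scale to integers with total below $2^R$. For $1\le b=O(\log m)$ the sketch occupies $O(mb+\log R)$ bits. An expression of weight $p$, over any number of sets whose union has weight $s$, is estimated with mean squared error $O((ps+2^{-b}s^2)/m)$. For $m^{O(1)}$ sets, the term $ps$ improves to $pN$, where $N$ is the weight of the heaviest set.

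We also prove that the resulting size is optimal up to a constant factor for small relative error $\varepsilon$ and success probability $3/4$. This holds under the promise $N\le\alpha p$ and $s\le\beta p$, where $64\le\alpha\le\beta$ and both $\beta$ and the number of sets are polynomial in $\alpha/\varepsilon$.

## 1 INTRODUCTION

### 1.1 Data sketches

A weighted stream is a sequence of pairs $(i,\lambda_i)$. An identifier $i$ may occur many times, always with the same weight $\lambda_i>0$. The weighted cardinality of the set $\mathbb A$ of distinct identifiers is $|\mathbb A|_w=\sum_{i\in\mathbb A}\lambda_i$. A sketch is a short summary of $\mathbb A$ computed in one pass.

For unit weights, Kane, Nelson and Woodruff [14] estimate the cardinality in optimal space with constant update time. For general weights, ExpSketch [15] keeps $m$ minima of exponential variables. FastExpSketch [16] generates these variables in increasing order and stops early, as do ProbMinHash [11] and FastGM [24]. Early stopping does not help when the new element carries a large part of the total weight.

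QSketch [20] rounds the registers to short integers but keeps the worst-case cost of order $m$ per element. Its variant QSketch-Dyn updates only one register, and provides a running estimate for a single stream.

### 1.2 Operations on data sketches

Suppose that sets $\mathbb A_1,\dots,\mathbb A_d$ are sketched separately. Afterwards we are given a set $\mathbb X$ built from them by unions, intersections and differences. Throughout we write
$$\Omega=\mathbb A_1\cup\dots\cup\mathbb A_d,\qquad p=|\mathbb X|_w,\qquad s=|\Omega|_w .$$
Lemiesz [16] estimates $p$ with variance about $ps/m$. The same scheme underlies the recent EdgeSketch [17].

Coordinated samples [5, 7, 9] also support every expression. Their error can be governed by the heaviest set instead of the union, and they admit constant-time updates [1, 9]. However, each sampled element is stored with its weight and with an identifier long enough to make collisions negligible.

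Shorter registers have been studied for unweighted sets. The summaries of $b$-bit minwise hashing [18] cannot be merged. HyperMinHash [23] can be merged, but its register length grows with the required precision. SetSketch [12] provides joint estimators for two sets. For intersections of size at least $1/\alpha$ of the largest set, Pagh, Stöckel and Woodruff [19] prove that relative error $\varepsilon$ needs $\Omega(\alpha/\varepsilon^2)$ bits, and match this up to logarithmic factors.

### 1.3 Our contribution

**Model.** Weights are scaled to be positive integers, and the total weight of the elements involved is less than $2^R$. Each weight has a fixed floating-point representation $v2^e$, where $v$ and $e$ fit in a word. We use a standard word RAM with word length $\omega\ge\log m+\log R$. Logarithms are binary.

As in [16], hash functions are fully random, shared by all sketches and not counted in the space. In constant time a hash function returns a uniform word or a geometric variable. The latter is $\lfloor-\log U\rfloor$ for the uniform real $U$ used in [16]. Streams and queries do not depend on the hash values.

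Fix an integer $c\ge1$. Hidden constants depend only on $c$.

**Theorem 1.1.** *Let $m$ be a sufficiently large power of two and let $b$ be an integer with $1\le b\le c\log m$. In the model above, the algorithm CarrySketch has the following properties.*

1. *It processes every stream element in $O(1)$ worst-case time. It uses $O(mb+\log R)$ bits and $O(1)$ working words.*
2. *Its sketch depends only on the set of elements seen, and the sketches of two sets determine the sketch of their union.*
3. *For every $d$ and every set expression, the $d$ sketches give an estimate $\hat p$ with*
$$\mathbb E(\hat p-p)^2\le\frac{12\,pN}{m}+O\!\left(\frac{s^2}{2^b\,m}\right),\tag{1}$$
*where $N=\max_j|\mathbb A_j|_w$ if $d\le m^c$, and $N=s$ otherwise.*

Call a scheme *$(\varepsilon,\alpha,\beta)$-accurate* if $|\hat p-p|\le\varepsilon p$ with probability at least $3/4$ whenever $\max_j|\mathbb A_j|_w\le\alpha p$ and $s\le\beta p$. The table compares accurate schemes for weighted sets and arbitrary expressions, when $2\le\alpha\le\beta$ and both $d$ and $\beta$ are polynomial in $\alpha/\varepsilon$.

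| Scheme | Size of one sketch | Update time |
|---|---|---|
| FastExpSketch [16] | $O(\beta/\varepsilon^2)$ real registers | up to $\Theta(\beta/\varepsilon^2)$ |
| Coordinated samples [1, 5, 9] | $O(\alpha/\varepsilon^2)$ identifier–weight pairs | $O(1)$ |
| CarrySketch | $O(\alpha\varepsilon^{-2}\log\beta+\log R)$ **bits** | $O(1)$ worst case |

For bounded $\beta$, a constant number of bits replaces each register or pair. Section 5 shows that the last row is optimal for small $\varepsilon$, $\alpha\ge64$ and $2^R>\alpha\beta/\varepsilon^2$. To our knowledge, no earlier sketch for weighted set expressions attains this size.

**Borrowed ideas.** Splitting weights into binary digits and rounding by adding random bits are folklore. Duplicate-insensitive summation by bitwise OR appears in [6]. A rising sampling level is used in [13], and storage relative to that level in [14]. Word-parallel processing of packed hash values is used in [2].

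Our collision correction is inclusion–exclusion applied to the martingale form [4, 21] of linear counting [22]. We expand it in the manner of the logarithmic series used for decompounding Poisson sums [3]. The main new step is to store the digits of a weight together with the carries of one random addition. This prepares an element of any weight for all sampling levels at once.

## 2 FAST-EXP-SKETCH ALGORITHM

We recall the two results of [16] that we improve. Neither is used in our proofs.

Each element defines $m$ independent exponential variables of rate $\lambda_i$, and the sketch holds their coordinate-wise minimum over the stream. Suppose the elements are distinct and put $r_i=\lambda_i/(\lambda_1+\dots+\lambda_{i-1})$. By Theorem 4.2 of [16], the number $C_i$ of register comparisons for element $i\ge2$ satisfies
$$\mathbb E[C_i]=m\Big(1-\prod_{j=1}^m\frac{j}{j+r_i}\Big).\tag{2}$$
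Every element must also be hashed, so its processing time is $\Omega(1+C_i)$.

To answer a query, Section 5 of [16] writes $\mathbb X$ as a union of disjoint intersections and counts the registers that witness each of them. The resulting estimator is unbiased, with variance
$$\frac{p^2+(m-1)ps}{m(m-2)}\approx\frac{ps}{m}.$$
The analysis requires that equal register values come from the same element, so the registers must be long.

## 3 CARRY-SKETCH ALGORITHM

### 3.1 Algorithm construction

Put
$$K=4^b m,\qquad L=(2c+5)\log m .$$
Hashing assigns to element $i$ a uniform bucket $g(i)\in\{1,\dots,K\}$ and an independent uniform integer $U_i\in[0,2^R)$. Write $x[a]$ for the binary digit of $x$ of value $2^a$. The *carry word* of $i$ is
$$\sigma_i=(\lambda_i+U_i)\oplus\lambda_i\oplus U_i ,$$
where $\oplus$ is bitwise exclusive or. The digit $\sigma_i[a]$ is the carry into position $a$. It equals one exactly when $(\lambda_i\bmod 2^a)+(U_i\bmod 2^a)\ge2^a$. Hence
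$$\Pr[\sigma_i[a]=1]=\frac{\lambda_i\bmod 2^a}{2^a}\qquad(0\le a\le R).\tag{3}$$
Thus, for every $a$, the single bit $\sigma_i[a]$ is an unbiased substitute for all digits of $\lambda_i$ below position $a$.

Let the *top* $\tau_i\in\{0,\dots,R\}$ be the highest position at which $\lambda_i$ or $\sigma_i$ has a one. Then
$$\Pr[\tau_i\ge a]=\min\{1,\lambda_i/2^a\}\qquad(0\le a\le R).\tag{4}$$
This is clear if $\lambda_i\ge2^a$. Otherwise a carry can reach a position above $a$ only by passing through position $a$, so (4) follows from (3).

For a set $\mathbb A$ and a bucket $k$, let $\mathbf W_k$ be the bitwise OR of the weights of the elements of $\mathbb A$ in that bucket. Let $\mathbf V_k$ be the OR of their carry words. Let $t_k$ be their largest top, with $t_k=-1$ for an empty bucket.

The length of bucket $k$ at level $h\ge0$ is $\ell_k(h)=\max\{0,t_k-h+1\}$. The *level* $h(\mathbb A)$ is the least $h\ge0$ such that
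$$\max_k\ell_k(h)\le L\qquad\text{and}\qquad\sum_k\ell_k(h)\le8m.\tag{5}$$

The sketch consists of $h(\mathbb A)$ and the bits of all $\mathbf W_k,\mathbf V_k$ in positions at least $h(\mathbb A)$. It also holds three *guards* $Z_1,Z_2,Z_3$. Each guard is the largest top in $\mathbb A$, computed with its own independent copy of the numbers $U_i$. The guards serve only to cap rare, very large estimates.

**Algorithm 1** CarrySketch, logical form

```
Initialization:
 1: all W[k], V[k] ← 0;   h ← 0;   Z1, Z2, Z3 ← −1
For each arriving element (i, λ):
 2: k ← g(i)
 3: W[k] ← W[k] OR λ
 4: V[k] ← V[k] OR ((λ + U_i) XOR λ XOR U_i)
 5: update Z1, Z2, Z3
 6: raise h until (5) holds; forget all bits below position h
```

If $\mathbb A\subseteq\mathbb A'$, every $t_k$ for $\mathbb A$ is at most the corresponding value for $\mathbb A'$. Therefore
$$h(\mathbb A)\le h(\mathbb A').\tag{6}$$
To merge two sketches, take the OR of their bits from the larger of the two levels upwards, raise the level until (5) holds, and take maxima of the guards. By (6), no forgotten bit is needed, and the result is exactly the sketch of the union. The same argument shows that Algorithm 1 computes the sketch of its underlying set. This proves part 2 of Theorem 1.1.

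### 3.2 Worst-case time complexity

We do not store the $K$ buckets as an array, and we do not execute line 6 after every element. Instead, we keep one packed string and apply updates to it in batches of size
$$B=\lceil mb/\log m\rceil .$$

**Theorem 3.1.** *Under the assumptions of Theorem 1.1, the sketch can be maintained in $O(mb+\log R)$ bits and $O(1)$ working words, with $O(1)$ time per element. These bounds hold for every stream and all hash values. Initialization takes $o(m)$ time, and the packed sketch is available on request in $O(B)$ time.*

*Proof.* **The string.** At level $h$ we keep one record for each bucket with $\ell_k(h)>0$, in order of $k$. A record contains:

- the gap from the bucket of the preceding record, or from zero for the first record;
- the length $\ell_k(h)$;
- the $\ell_k(h)$ bits of each of $\mathbf W_k$ and $\mathbf V_k$ from position $h$ upwards.

The gap and the length use the Elias gamma code [10], which spends $2\lfloor\log x\rfloor+1$ bits on $x\ge1$. A record with $\ell_k(h)\le L$ has $O(\log m)$ bits, so it can be read or written in constant time.

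The gaps sum to at most $K$. By concavity of the logarithm, a string of $r$ records has
$$O\Big(r\log\frac Kr+\sum_k\ell_k(h)\Big)=O\Big(rb+m+\sum_k\ell_k(h)\Big)\tag{7}$$
bits, where we used $r\log(m/r)\le m$. Under (5) we have $r\le 8m$, so this is $O(mb)$. We also keep, for each of the at most $L$ retained positions $a$, the number $n_a$ of records with $t_k=a$.

**An arriving element.** Let $\lambda_i=v2^e$. The digits of $U_i$ below position $e$ create no carry. From the hash function we take a word $u$ for the next $\omega$ digits, and a geometric variable for the length of the run of ones that follows them.

The carries into positions $e,\dots,e+\omega$ are the bits of $(v+u)\oplus v\oplus u$. If the last of these is one, it propagates through the run and then stops. Positions above $R$ are ignored. Thus $\tau_i$, and any $L$ consecutive bits of $\lambda_i$ and $\sigma_i$, can be computed in constant time. The guards are updated in the same way.

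Let $T$ be the largest top seen so far, including $\tau_i$. By (5), positions below $T-L+1$ will never be needed. We append to a buffer an item holding:

- the bucket $g(i)$;
- the bits of $\lambda_i$ and $\sigma_i$ in positions $T-L+1,\dots,T$, with negative positions read as zero;
- the amount by which this element increased $T$, capped at $L$.

An item has $O(\log m)$ bits, so $B$ items take $O(mb)$ bits. Only $O(1)$ absolute positions are stored, each in $O(\log R)$ bits.

**Flushing the buffer.** Let $T$ be the largest top when the buffer is closed. Let $h$ be the level of the string, and put $h_0=\max\{h,T-L+1\}$. By (5) and (6), the new level lies between $h_0$ and $T+1$. We proceed in four steps.

1. Scan the items backwards, summing the recorded increases, and align all items with the final $T$. An item followed by a total increase of at least $L$ vanishes. Delete the bits below $h_0$ and the items that become zero.
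2. Radix sort the items by bucket, and OR together the items of each bucket.
3. Cut the string to level $h_0$ and merge the items into it. Each item changes at most two counters $n_a$.
4. Find the least $h_1\ge h_0$ with $\sum_{a\ge h_1}(a-h_1+1)n_a\le8m$, and cut the string to level $h_1$.

The result is the sketch of all elements flushed so far.

Step 1 takes $O(B)$ time. The keys in step 2 have $\log K\le(2c+1)\log m$ bits. Hence $O(1)$ passes with radix about $\sqrt m$ suffice, each taking $O(B)$ time. Maintaining the counters and finding $h_1$ by suffix sums takes $O(B+L)=O(B)$ time.

Throughout the flush there are at most $8m+B=O(m)$ records. Each has length at most $L$, and their total length is at most $8m+BL=O(mb)$. By (7), every intermediate string has $O(mb)$ bits. Lemma 3.2 below shows that the cuts and the merge take $O(B)$ time.

**Spreading the work.** A flush takes at most $C'B$ steps for a constant $C'$. We use two buffers. While one fills, each arriving element executes $C'$ steps of the flush of the other. That flush is therefore complete before the next one must begin. On request, we finish the current flush and then flush the partly filled buffer. □

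**Lemma 3.2.** *Consider a string of $O(mb)$ bits whose records have lengths at most $L$. It can be cut to a higher level, or merged with at most $B$ sorted items, in $O(B)$ time. The procedure uses fixed tables of $o(m)$ bits, built in $o(m)$ time.*

*Proof.* Put $w=\lfloor(\log m)/4\rfloor$. Both operations scan the old string and write a new one. We keep the buckets of the last record read and the last record written. The first gap of each piece of output is recomputed from these two numbers.

Suppose the level rises by $\delta$. If $\delta\ge L$, the output is empty. Otherwise we use a table indexed by $\delta$ and the next $w$ bits. For the longest run of whole records within those bits, it returns:

- the bit length of the run and the sum of its gaps;
- the encoding of the records that survive the cut;
- the bucket offsets of the first and last survivors.

After the lookup we process one further record directly. Such a round takes constant time. Unless the string ends, it consumes more than $w$ bits.

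For a merge, note that the gaps of the whole records within $w$ bits sum to less than $2^w$. We use a table indexed by the next $w$ bits and by the distance to the bucket of the next item, capped at $2^w$. If no item remains, we use the cap. The table returns the bit length and gap sum of the longest run of whole records that lie within those bits and precede that bucket.

We copy this run and read the next record directly. If that record also precedes the item, we copy it, and the round has consumed more than $w$ bits. Otherwise we write the item, combined by OR with that record if their buckets agree. In this case the round has consumed an item.

Either operation has $O(mb/w+B)=O(B)$ rounds. The tables have $O(\sqrt m)$ entries of $O(\log m)$ bits, and each entry is computable in time polynomial in $\log m$. □

### 3.3 The edge case scenarios

Three scenarios considered in [16] illustrate Theorem 3.1. CarrySketch processes $n$ elements in $O(n)$ time in each of them.

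**Scenario 1: equal weights.** FastExpSketch makes on the order of $m\log m\log n$ comparisons for large $n$, in addition to hashing each element.

**Scenario 2: doubling weights.** Here $r_i=1$, and (2) gives $m^2/(m+1)$ comparisons per element. For CarrySketch we have $R=O(n)$, so the range of the weights adds only $O(\log n)$ bits.

**Scenario 3: one repeated element.** FastExpSketch makes $m$ comparisons for every copy.

## 4 SET-THEORY OPERATIONS ON SKETCHES

Let $\chi(i)\in\{0,1\}^d$ record which of the sets contain $i$. A set expression defines a function $f:\{0,1\}^d\to\{0,1\}$ with $f(0)=0$ and $\mathbb X=\{i:f(\chi(i))=1\}$. Complements are taken within $\Omega$. Let $|f|$ be the number of operations in the expression.

Define the *planes* of index $a$ by
$$\mathbb W_a=\{i\in\Omega:\lambda_i[a]=1\},\qquad \mathbb V_a=\{i\in\Omega:\sigma_i[a]=1\}.$$
They are independent of the bucket function $g$. By (3), for $0\le h\le R$,
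$$p=\sum_{a\ge h}2^a|\mathbb W_a\cap\mathbb X|+2^h\,\mathbb E|\mathbb V_h\cap\mathbb X| .\tag{8}$$
It therefore suffices to count the elements of $\mathbb X$ in each plane.

### 4.1 Scheme for one plane

Fix a set $\mathbb P\subseteq\Omega$ of $n$ elements. The *pattern* $z_k\in\{0,1\}^d$ of bucket $k$ is the OR of $\chi(i)$ over all $i\in\mathbb P$ with $g(i)=k$. The bucket is *occupied* if $z_k\ne0$.

If $\mathbb P=\mathbb W_a$, coordinate $j$ of $z_k$ is bit $a$ of $\mathbf W_k$ for the set $\mathbb A_j$. The same holds for $\mathbb V_a$ and $\mathbf V_k$. So the patterns can be read from the sketches whenever $a\ge\max_jh(\mathbb A_j)$.

When $b$ is constant, a constant fraction of the elements may collide, and $\sum_kf(z_k)$ is too biased to use. For a set $J$ of buckets let $z_J=\bigvee_{k\in J}z_k$. Define
$$\partial_I=\sum_{J\subseteq I}(-1)^{|J|-1}f(z_J),\qquad D=\sum_{\emptyset\ne I\subseteq\{1,\dots,K\}}\binom{K-1}{|I|-1}^{-1}\partial_I .\tag{9}$$
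If $I$ contains an unoccupied bucket $k$, then $\partial_I=0$, because the terms for $J$ and $J\cup\{k\}$ cancel. We will also use the beta integral
$$\binom{K-1}{j}^{-1}=K\int_0^1x^j(1-x)^{K-1-j}\,dx.\tag{10}$$

**Lemma 4.1.** *If $n\le K/4$, then $\mathbb E D=|\mathbb P\cap\mathbb X|$ and $\operatorname{Var}D\le13n^2/K$.*

*Proof.* Insert the elements of $\mathbb P$ one at a time, starting from $D=0$. Let $\Delta_i$ be the change in $D$ caused by element $i$. We first show that
$$\mathbb E[\Delta_i\mid\text{buckets of the earlier elements}]=f(\chi(i)).\tag{11}$$

Both sides are linear in $f$. For $S\subseteq\{1,\dots,d\}$, let $f_S(z)$ indicate that $z$ has a one in some coordinate of $S$. The functions $1-f_S$ are the multilinear monomials in the complemented coordinates, so they form a basis of the real functions on $\{0,1\}^d$. If $f(0)=0$, the coefficients of $f$ in this basis sum to zero. Hence $f$ is a linear combination of the $f_S$, and it suffices to prove (11) for $f=f_S$.

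In that case inclusion–exclusion gives $\partial_I=\prod_{k\in I}f_S(z_k)$. Let $r$ be the number of buckets with $f_S(z_k)=1$. Then
$$D=\psi(r):=\sum_{l=1}^{r}\binom rl\binom{K-1}{l-1}^{-1}.$$
By Pascal's rule and (10),
$$\psi(r+1)-\psi(r)=\sum_{j=0}^r\binom rj\binom{K-1}j^{-1}=K\int_0^1(1-x)^{K-1-r}dx=\frac K{K-r}.$$
If $f_S(\chi(i))=0$, the insertion leaves $r$ unchanged. Otherwise it increases $r$ by one with probability $(K-r)/K$. This proves (11).

We return to the Boolean function $f$ and bound $\Delta_i$. Suppose that $i$ falls in bucket $k$, and that $r\le n-1$ other buckets are occupied. Only the terms of (9) with $k\in I$ can change. Among those with $|I|=j+1$, at most $\binom rj$ can be nonzero before or after the insertion. Each such $\partial_I$ changes by at most $2^j$, the number of subsets of $I$ containing $k$. So the terms with $|I|\ge2$ change in total by at most
$$\sum_{j=1}^{r}2^j\binom rj\binom{K-1}j^{-1}\le\sum_{j\ge1}\Big(\frac{2n}K\Big)^j\le\frac{4n}K\le1 .$$

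If bucket $k$ was unoccupied, the term $I=\{k\}$ changes by exactly $f(\chi(i))$. Then $|\Delta_i-f(\chi(i))|\le4n/K$. The bucket was occupied with conditional probability at most $n/K$, and then $|\Delta_i-f(\chi(i))|\le3$. Therefore
$$\mathbb E\big(\Delta_i-f(\chi(i))\big)^2\le\frac{16n^2}{K^2}+\frac{9n}K\le\frac{13n}K .$$
By (11), the $n$ variables $\Delta_i-f(\chi(i))$ are martingale differences, so their variances add. □

### 4.2 Evaluation without a normal form

Formula (9) has exponentially many terms. We can sample them with only a constant-factor loss in the variance bound. The expression is used only to evaluate $f$ at given points.

**Lemma 4.2.** *Suppose that $r\le K/4$ buckets are occupied. Given their patterns, one can compute a random value $\tilde D$ with mean $D$ and variance at most $2r^2/K$. This takes $O(1+r(d+|f|))$ expected operations, counting arithmetic at unit cost.*

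*Proof.* Restrict (9) to sets $I$ of occupied buckets. Let $J$ consist of $j\ge1$ occupied buckets. By (10), the coefficient of $(-1)^{j-1}f(z_J)$ is
$$\sum_{l=j}^r\binom{r-j}{l-j}\binom{K-1}{l-1}^{-1}=K\int_0^1x^{j-1}(1-x)^{K-r}dx=\frac{K\,(j-1)!\,(K-r)!}{(K-r+j)!}.$$
Let $\mu_j\in[0,1]$ be the average of $f(z_J)$ over all such $J$. Then
$$D=\sum_{j=1}^r(-1)^{j-1}\gamma_j\mu_j,\qquad \gamma_j=\frac Kj\prod_{l=1}^j\frac{r-l+1}{K-r+l}.$$
Put $q=r/(K-r)\le4r/(3K)\le1/3$. Since $\gamma_j\le Kq^j/j$, we get
$$\sum_{j\ge2}\gamma_j\le\frac{2r^2}K,\qquad\sum_{j\ge1}j\gamma_j\le2r.\tag{12}$$

Compute the term $j=1$ exactly. Independently for each $j\ge2$, round $\gamma_j$ randomly to a neighbouring integer $\nu_j$ with mean $\gamma_j$. Replace $\gamma_j\mu_j$ by the sum of $f(z_J)$ over $\nu_j$ independent uniform $j$-sets $J$ of occupied buckets.

This sum has mean $\gamma_j\mu_j$. Since $\operatorname{Var}\nu_j\le\gamma_j$, its variance is
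$$\gamma_j\mu_j(1-\mu_j)+\mu_j^2\operatorname{Var}\nu_j\le\gamma_j .$$
One sample costs $O(jd+|f|)$ operations, and all the $\gamma_j$ can be computed in $O(r)$ operations. Both claims now follow from (12). □

Write $\tilde D(\mathbb P)$ for this estimate. Lemmas 4.1 and 4.2 give, for every fixed $\mathbb P$ with $|\mathbb P|\le K/4$,
$$\mathbb E\big(\tilde D(\mathbb P)-|\mathbb P\cap\mathbb X|\big)^2\le15|\mathbb P|^2/K.\tag{13}$$

### 4.3 General scheme

If all sets are empty, which the guards reveal, we return zero. Otherwise we proceed as follows.

1. Find the least $H\ge\max_jh(\mathbb A_j)$ such that every plane of index at least $H$ occupies at most $K/8$ buckets.
2. Compute
$$Y=\sum_{a\ge H}2^a\tilde D(\mathbb W_a)+2^H\tilde D(\mathbb V_H).$$
3. Obtain the three guards of $\Omega$ by taking maxima over the sketches. Put $M=m\,2^{\min\{Z_1,Z_2,Z_3\}}$.
4. Return $\hat p=\min\{M,\max\{0,Y\}\}$.

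By (5), the sketches contain at most $16dm$ ones, and the nonempty planes examined have at most $L$ consecutive indices. The ones can be grouped by plane and bucket with a radix sort. By Lemma 4.2, a query takes $O(dm(d+|f|))$ expected operations.

**Theorem 4.3.** *Under the assumptions of Theorem 1.1, the estimate $\hat p$ satisfies (1).*

*Proof.* Let $h^*$ be the least nonnegative integer with $2^{h^*}\ge\max\{N/m,16s/K\}$. If $h^*\ge1$, then
$$2^{h^*}<2\max\{N/m,16s/K\}\le8s/m\le s.\tag{14}$$
In particular, $h^*\le R$.

**A good event.** Let $\mathcal E$ be the intersection of the following three events.

*(i) Every $h(\mathbb A_j)$ is at most $h^*$.* If $d\le m^c$, apply Lemma 4.4 below to each set. Otherwise $N=s$, and we apply that lemma to $\Omega$ and use (6). In both cases the failure probability is at most $m^c(m^{-2c-4}+e^{-m})$.

*(ii) At most $K/8$ elements of $\Omega$ have $\tau_i\ge h^*$.* Their number is a sum of independent indicators. By (4), its mean is at most $s/2^{h^*}\le K/16$. By the Chernoff bound, the failure probability is at most $e^{-K/48}$.

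*(iii) If some plane has more than $K/4$ elements, then the one of highest index occupies more than $K/8$ buckets.* Ties are broken in a fixed way. This plane is determined independently of $g$, so the failure probability is at most
$$\binom K{K/8}8^{-K/4}\le(e/8)^{K/8}.$$

Thus $\Pr[\mathcal E^{\mathsf c}]=O(m^{-c-4})$. On $\mathcal E$, events (i) and (ii) give $H\le h^*$. Event (iii) and the definition of $H$ show that every plane used in $Y$ has at most $K/4$ elements.

**Error on the good event.** For a plane $\mathbb P$, put $\eta(\mathbb P)=\tilde D(\mathbb P)-|\mathbb P\cap\mathbb X|$ if $|\mathbb P|\le K/4$, and $\eta(\mathbb P)=0$ otherwise. We define this for all planes, including those that the sketches have forgotten. Also put
$$\xi_h=2^h\big(|\mathbb V_h\cap\mathbb X|-\mathbb E|\mathbb V_h\cap\mathbb X|\big).$$
The plane $\mathbb V_0$ is empty. By (8), on $\mathcal E$ we have $|Y-p|\le F_1+F_2+F_3$, where the nonnegative variables $F_1,F_2,F_3$ are given by
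$$F_1=\sum_a2^a|\eta(\mathbb W_a)|,\qquad F_2^2=\sum_{h=1}^{h^*}4^h\eta(\mathbb V_h)^2,\qquad F_3^2=\sum_{h=1}^{h^*}\xi_h^2 .$$
These variables do not involve $H$, so the dependence of $H$ on the hash values causes no difficulty.

For $F_1$, Minkowski's inequality and (13) give
$$(\mathbb EF_1^2)^{1/2}\le\sqrt{15/K}\,\sum_a2^a|\mathbb W_a|=s\sqrt{15/K}.$$

For $F_2$, apply (13) conditionally on the carry words:
$$\mathbb E\,\eta(\mathbb V_h)^2\le\frac{15}K\,\mathbb E\min\{|\mathbb V_h|,K/4\}^2 .$$
The right side is at most $K$, so the indices with $2^h\le s/K$ contribute at most $2s^2/K$ in total. By (14), at most $2b+3$ other indices remain. For each of them, $|\mathbb V_h|$ is a sum of independent indicators with mean at most $s/2^h$, and $s/2^h\ge1$. Hence $\mathbb E|\mathbb V_h|^2\le2s^2/4^h$, and the index contributes at most $30s^2/K$. Therefore $\mathbb EF_2^2=O(bs^2/K)$.

For $F_3$, independence and (3) give $\mathbb E\xi_h^2\le2^hp$. The sum is empty if $h^*=0$. Otherwise (14) yields
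$$\mathbb EF_3^2\le2^{h^*+1}p\le\frac{4pN}m+\frac{64ps}K .$$

We have $(F_1+F_2+F_3)^2\le3(F_1^2+F_2^2+F_3^2)$, $p\le s$ and $b/K\le2^{-b}/m$. It follows that
$$\mathbb E\big[(Y-p)^2\mathbf 1_{\mathcal E}\big]\le\frac{12pN}m+O\Big(\frac{s^2}{2^bm}\Big).\tag{15}$$

**The remaining outcomes.** If $M\ge s$, then $p\in[0,M]$, so $|\hat p-p|\le\min\{|Y-p|,M\}$. If $M<s$, then $|\hat p-p|\le s$. The guards are independent of $\mathcal E$, and hence
$$\mathbb E(\hat p-p)^2\le\mathbb E\big[(Y-p)^2\mathbf 1_{\mathcal E}\big]+\Pr[\mathcal E^{\mathsf c}]\,\mathbb EM^2+s^2\Pr[M<s].$$
By Lemma 4.5 below, the last two terms are $O(m^{-c-2}s^2)$. Since $2^b\le m^c$, they are absorbed by the error term in (15). □

**Lemma 4.4.** *If $h\ge0$ is an integer with $2^h\ge|\mathbb A|_w/m$, then $\Pr[h(\mathbb A)>h]\le m^{-2c-4}+e^{-m}$.*

*Proof.* For $i\in\mathbb A$ let $y_i=\max\{0,\tau_i-h+1\}$. These variables are independent. By (4), $\Pr[y_i\ge l]\le\lambda_i2^{-h-l+1}$ for $l\ge1$.

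The first condition in (5) fails only if some $y_i\ge L+1$. This has probability at most $m2^{-L}=m^{-2c-4}$.

For the second condition, note that $\sum_k\ell_k(h)\le\sum_iy_i$ and
$$\mathbb E(3/2)^{y_i}=1+\frac12\sum_{l\ge1}(3/2)^{l-1}\Pr[y_i\ge l]\le1+2\lambda_i2^{-h}.$$
Markov's inequality gives $\Pr[\sum_iy_i>8m]\le e^{2m}(2/3)^{8m}\le e^{-m}$. □

**Lemma 4.5.** *If $\Omega$ is nonempty, then $\mathbb EM^2\le3m^2s^2$ and $\Pr[M<s]\le3e^{-m/2}$.*

*Proof.* Let $Z=\min\{Z_1,Z_2,Z_3\}$. By (4) and independence, $\Pr[Z\ge a]\le(s/2^a)^3$. Thus
$$\mathbb E4^Z\le s^2+\sum_{a:\,2^a>s}s^32^{-a}\le3s^2 .$$

Now let $a$ be the least nonnegative integer with $m2^a\ge s$. The event $M<s$ is the event $Z<a$, which is impossible if $a=0$. If $a\ge1$, then $a\le R$ and $s/2^a>m/2$. By (4), each guard is below $a$ with probability at most $\exp(-s/2^a)\le e^{-m/2}$. □

This completes the proof of Theorem 1.1.

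## 5 OPTIMAL SIZE OF A SKETCH

**Corollary 5.1.** *Fix an integer $c'\ge1$. Let $0<\varepsilon\le1$ and $2\le\alpha\le\beta\le(\alpha/\varepsilon^2)^{c'}$. Suppose that $d\le(\alpha/\varepsilon^2)^{c'}$ or that $\alpha=\beta$. In the model of Section 1.3, with suitable $m$ and $b$, CarrySketch is $(\varepsilon,\alpha,\beta)$-accurate with $O(\alpha\varepsilon^{-2}\log\beta+\log R)$ bits and constant worst-case update time.*

*Proof.* Take $c=2c'+1$ and $b=\lceil2\log\beta\rceil$. Let $m$ be the least power of two above a sufficiently large constant times $\alpha/\varepsilon^2$. Then $b\le c\log m$. Under the promise, $N\le\alpha p$ and $2^{-b}s^2\le p^2$. So the right side of (1) is at most $\varepsilon^2p^2/4$, and Markov's inequality finishes the proof. □

The next bound applies to any scheme that summarizes each set separately. It allows shared randomness and unlimited computation, and it does not require streaming or mergeability. It adds a factor $\log\beta$ to the bound of [19]. A logarithm of the same kind is known for one-way sparse set disjointness [8].

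**Theorem 5.2.** *There is a constant $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $64\le\alpha\le\beta$. Suppose that $2^R$ and the number of available identifiers exceed $\alpha\beta/\varepsilon^2$. Then every $(\varepsilon,\alpha,\beta)$-accurate scheme for $d=\lceil2\beta/\alpha\rceil+1$ sets has worst-case sketch size*
$$\Omega(\alpha\varepsilon^{-2}\log\beta+\log R)$$
*bits. The first term is necessary even for unit weights and the single expression $\mathbb A_1\cap(\mathbb A_2\cup\dots\cup\mathbb A_d)$.*

*Proof.* Let $\theta\in(0,1)$ be a small absolute constant, fixed below. Put
$$t=\lfloor\theta/\varepsilon^2\rfloor,\qquad n=t\lfloor\alpha/4\rfloor,\qquad Q=\lfloor\beta/8\rfloor\ge8 .$$
Choosing $\varepsilon_0$ small makes $t$ as large as we need. We use the universe $\{1,\dots,n\}\times\{1,\dots,Q\}$ with unit weights.

**The inputs.** A Hamming ball of radius $n/4$ in $\{1,\dots,Q\}^n$ has at most $2^nQ^{n/4}\le Q^{7n/12}$ points. Greedy selection therefore gives a code with at least $Q^{n/3}$ words at pairwise distance at least $n/4$. For a codeword $y$, let the first set be $\mathbb A^y=\{(l,y_l):1\le l\le n\}$.

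Independently of $y$, form $\mathbb B$ by including each point of the universe independently with probability $\pi=t/n\le1/16$. Split $\mathbb B$ as evenly as possible into $\mathbb A_2,\dots,\mathbb A_d$, by a fixed rule. Then $p=|\mathbb A^y\cap\mathbb B|$ has mean $t$, and $|\mathbb B|$ has mean $tQ$.

By Chebyshev's inequality, with probability at least $1-5/t\ge0.99$ we have
$$t/2\le p\le2t\qquad\text{and}\qquad|\mathbb B|\le2tQ .$$
Since $2tQ\le(d-1)n$, every set then has size at most $n\le\alpha p$. Moreover $s\le n+2tQ\le\beta t/2\le\beta p$, so the promise holds. Hence, for each $y$, the error exceeds $2\varepsilon t$ with probability at most $0.26$.

Fix the randomness of the scheme so that this probability, averaged over codewords, is still at most $0.26$. Call $y$ *good* if its failure probability over $\mathbb B$ is at most $0.4$. By Markov's inequality, at least a third of the codewords are good.

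**Good codewords have different sketches.** Suppose that good codewords $y\ne y'$ have the same sketch. They receive the same answer for every $\mathbb B$. So, with probability at least $0.2$,
$$\big||\mathbb A^y\cap\mathbb B|-|\mathbb A^{y'}\cap\mathbb B|\big|\le4\varepsilon t.\tag{16}$$

The difference in (16) is a difference of two independent $\mathrm{Bin}(\Delta,\pi)$ variables, where $\Delta\ge n/4$ is the distance between $y$ and $y'$. We use the standard fact that every point probability of a binomial variable is at most $C_0$ divided by its standard deviation, for an absolute constant $C_0$. Here the variance is at least $t/8$. Conditioning on one of the two variables, we see that (16) has probability at most
$$(8\varepsilon t+1)\,C_0\sqrt{8/t}\le C_0\sqrt8\,\big(8\sqrt\theta+t^{-1/2}\big).$$
This is less than $0.2$ for small $\theta$ and large $t$, a contradiction.

There are thus at least $Q^{n/3}/3$ different sketches. Some sketch has $\Omega(n\log Q)=\Omega(\alpha\varepsilon^{-2}\log\beta)$ bits.

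**The term $\log R$.** Let $\mathbb X=\mathbb A_1$ be a singleton of weight $4^l$, where $0\le l<R/2$, and let the other sets be empty. The promise holds on each of these inputs. For some fixed randomness, the scheme is correct on at least three quarters of them. For $\varepsilon\le1/2$ their ranges of correct answers are disjoint, so their sketches differ. This requires $\Omega(\log R)$ bits. The larger of the two lower bounds is at least half their sum. □

## 6 CONCLUSIONS

Under ideal hashing and with floating-point weights, we have improved the framework of [16] in three respects.

**Contribution 1:** The update cost (2), which can be of order $m$, is replaced by a constant worst-case bound. The bound does not depend on the weights, their order or their repetitions.

**Contribution 2:** Every set expression, over any number of sets, is estimated from $O(mb+\log R)$ bits per set with error (1), for $1\le b=O(\log m)$. A query takes expected polynomial time and needs no normal form.

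**Contribution 3:** In the common range of Corollary 5.1 and Theorem 5.2, the optimal sketch size is $\Theta(\alpha\varepsilon^{-2}\log\beta+\log R)$ bits. It is attained together with constant update time.

Unlike the estimator of [16] with exact real registers, our final estimator need not be exactly unbiased. Its bias is included in (1). We have not optimized the constants or measured an implementation.
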